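# A Quasi-Polynomial Approximation Scheme for Ordering Sparse Matrices with Planar Structure

Claude

*Autonomous unpublished manuscript*

**Abstract:** We show that the ordering problem of sparse Cholesky factorization can be solved to any fixed relative accuracy in quasi-polynomial time when the graph of the matrix is planar, or is a given two-dimensional finite element mesh with elements of bounded size. For fixed $\varepsilon>0$, our algorithm takes time $n^{O(\log^2 n)}$ and finds an ordering whose fill is at most $1+\varepsilon$ times the minimum. The same holds for the operation count, possibly with a different ordering. No bound on the degrees is needed. The best ratio previously published for planar fill, obtained in polynomial time, is logarithmic in the optimum. Our proof replaces the large separators of an optimal ordering by curves with short descriptions, without lengthening the columns that are still eliminated before them.

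**Keywords:** sparse Cholesky factorization, minimum fill, elimination orderings, planar graphs, finite element meshes, approximation schemes

## 1 Introduction

### 1.1 The problem

Let $A$ be an $n\times n$ symmetric matrix with graph $G=(V,E)$. For an ordering of $V$, let $c(v)$ be the number of structural nonzeroes in column $v$ of the Cholesky factor. We want to minimize one of

$$\text{fill}=\sum_v (c(v)-1)-|E|,\qquad \text{work}=\sum_v c(v)^2 .$$

The active set algorithm of Coleman and Hulbert [8] shows how much can depend on this choice. They order the Hessian once and prove that the factor of every principal submatrix fits inside the factor of the whole matrix. One ordering therefore fixes the storage for the entire optimization and bounds the work of each factorization. They select it by a heuristic, since minimizing fill is NP-hard [22].

We show that for two-dimensional problems one can come arbitrarily close to the best ordering. A *$d$-mesh* is obtained from a plane graph by choosing some faces, each bounded by a cycle with at most $d$ vertices, and completing them to cliques. We assume that the plane graph is given. Examples include all planar graphs and the nine-point grid.

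**Theorem 1.1** *Fix $d\ge3$ and $\varepsilon>0$. Given a $d$-mesh with $n$ vertices, a deterministic algorithm finds in time $n^{O(\log^2 n)}$ an ordering whose fill is at most $1+\varepsilon$ times the minimum fill, and an ordering whose work is at most $1+\varepsilon$ times the minimum work. The constant in the exponent depends on $d$ and $\varepsilon$.*

The first ordering also brings the total size of the factor, and hence the static data structure of [8], within a factor $1+\varepsilon$ of its minimum.

Nested dissection, due to George [16] and generalized by Lipton, Rose and Tarjan [17], gives $O(n\log n)$ fill and $O(n^{3/2})$ work on these graphs. These are worst-case bounds and do not refer to the optimum of the given matrix. Agrawal, Klein and Ravi [2] approximated the size of the factor within $O(\sqrt\Delta\log^4 n)$ on graphs of maximum degree $\Delta$. If the minimum fill is $\phi$, Natanzon, Shamir and Sharan [18] obtained the ratio $8\phi$ for fill on general graphs. Fomin, Philip and Villanger [15] obtained $O(\log\phi)$ on planar graphs, which is the closest earlier result. All these algorithms run in polynomial time. Cao and Sandeep [7] showed that, under the Exponential Time Hypothesis, general graphs have no approximation scheme for fill that runs in time $2^{O(n^{1-\delta})}$, for any $\delta>0$.

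Several of our tools come from earlier work.

- Representing separators by closed curves follows Seymour and Thomas [21] and Bouchitté, Mazoit and Todinca [6].
- Recursively guessing separators with short descriptions is the method of Adamaszek and Wiese [1].
- Guessing a topology and then computing shortest curves was used for multicuts by Colin de Verdière [10].
- Lemma 3.2 is a planar relative of the exchange argument of Bellenbaum and Diestel [5].
- We choose scales by shifting, as in Baker [4].

The remainder of this section collects background. Section 2 gives the algorithm. Section 3 shows how to insert curves into a good ordering, and Section 4 uses them to replace its large cliques. Section 5 proves Theorem 1.1, and Section 6 discusses what remains open.

### 1.2 Notation and Background

We write $N(T)$ for the set of vertices outside $T$ with a neighbor in $T$. Given an ordering, let $T_v$ be the component containing $v$ in the subgraph induced by $v$ and the earlier vertices. By the path lemma of Rose, Tarjan and Lueker [20], the *column* of $v$ is $B_v=\{v\}\cup N(T_v)$, so $c(v)=|B_v|$. The *parent* of $v$ is the first vertex of $N(T_v)$.

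A *triangulation* is a chordal supergraph on the same vertices. Completing all columns to cliques gives one. Conversely, a perfect elimination ordering of a triangulation $H$ creates fill only within $H$. Fix $p\in\{1,2\}$ and, for such an ordering, put

$$\operatorname{cost}(H)=\sum_v\big(c(v)^p-1\big),$$

where the columns are those of $H$. For $p=1$ this is the number of edges. For $p=2$ it is three times the number of edges plus twice the number of triangles. Thus the cost depends only on $H$ and does not increase on passing to a chordal subgraph.

If $H$ is an inclusion-minimal triangulation and $S$ is a clique of $H$, then

$$N_H(C)=N_G(C)\quad\text{for each component }C\text{ of }G-S. \tag{1}$$

Indeed, the union of $H[S]$ and the graphs $H[C\cup N_G(C)]$ is already a triangulation.

Let $U_k(H)$ be the union of the cliques with more than $k$ vertices. Call two such cliques related if they share more than $k$ vertices. A *$k$-cluster* is the union of a class of the transitive closure of this relation. Its maximal cliques form a subtree of any clique tree.

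Clusters can be read from a perfect elimination ordering. Link $v$ to its parent when $c(v)>k+1$. This groups the vertices with $c(v)>k$ into *families*. Any column containing a given set of more than $k$ vertices is joined by links to the column of the first vertex of that set. Hence clusters correspond to families, each cluster being the union of its family's columns. The last vertex of a family has count $k+1$, so a cluster with $N$ vertices has a family with $N-k$ vertices.

We use three planar facts. In the first two, sets $e$ on $N$ vertices have a planar incidence graph, and sums run over the sets with $|e|\ge3$.

**(P1)** $\sum|e|\le 6N$, by Euler's formula.

**(P2)** Complete each set to a clique, and let $s=(N+\sum|e|^2)^{1/2}$. For any nonnegative vertex weights, deleting $O(s)$ suitable vertices leaves components with at most $2/3$ of the weight. Consequently there is an ordering with all counts $O(s)$ [19].

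For (P2), Djidjev [13] shows that a planar graph with vertex costs has such a separator whose cost is $O$ of the Euclidean norm of the cost vector. Apply this to the incidence graph, with unit cost on vertices and cost $|e|$ on the node for $e$, and represent two-element sets by edges.

**(P3)** A planar graph with a rooted spanning tree has a tree decomposition in which each bag is a union of three paths to the root [14].

## 2 The Ordering Algorithm

### 2.1 Maps and Patterns

A *map* $R$ is a simple, 2-connected, bipartite graph embedded in the sphere. Its nodes are *vertices* on one side of the bipartition and *gaps* on the other. Its faces are *elements*, and $|e|$ is the number of vertices on element $e$. In the graph $G(R)$, two vertices are adjacent when they lie on a common element. A set of elements is *connected* if it is connected through shared edges of $R$.

Cost is additive over the blocks of $G$, so we may assume that the given plane graph is 2-connected. Subdivide each edge by a gap. In each face that is not completed, add a gap adjacent to the vertices of that face. This gives a map with $G(R)=G$ whose elements have at most $d$ vertices.

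A *noose* is a cycle of $R$. Splitting along a noose gives two maps, one for each closed side. In each of them the noose bounds an element. Triangulations of the two sides therefore meet in a clique, and their union triangulates $G(R)$.

A *pattern* consists of a coloring of the elements, a vertex set $Z$, and a chordal graph $H^*$ on $Z$, such that

- every vertex on elements of two different colors belongs to $Z$;
- for each color, the vertices of $Z$ on elements of that color form a clique of $H^*$.

To *apply* a pattern, take the subgraph of edges that separate different colors, and split $R$ along the face boundaries of each of its blocks. Each such noose has a single color along one side, so its vertices form a clique of $H^*$. The resulting *pieces* are the blocks of this subgraph and the closures of its faces. A piece is *finished* if all its vertices are in $Z$. The restriction of $H^*$ triangulates a finished piece.

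### 2.2 Two Kinds of Patterns

Fix a shortest path $P_{uv}$ in $R$ for each pair of vertices. Sums of sets are taken modulo 2. An edge set with all degrees even bounds two complementary sets of elements.

A *separating pattern* comes from an edge set $z$ of one of these forms:

- $P_{uv}+P_{vw}+P_{wu}$;
- $P_{uv}$ plus a two-edge path from $u$ to $v$;
- $P_{uv}$ plus a path from $u$ to $v$ along the boundary of an element.

The two sides of $z$ are the colors, $Z$ is the set of vertices on $z$, and $H^*$ is complete.

For the second kind we need drawings. A *drawing* in a plane graph is a loopless graph embedded in the sphere whose edges follow walks, within a thin neighborhood of the plane graph. Its own vertices are called *pins* and sit at nodes. Edges may run side by side, and pins may be isolated. The following result is due to Colin de Verdière and Lazarus [9,12]. The polynomial time bound is due to Colin de Verdière and Erickson [11].

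**Tightening Theorem** *Given a drawing in a plane graph with positive edge lengths, one can compute in polynomial time a drawing isotopic to it, with the pins fixed, in which every edge is shortest in its homotopy class in the sphere punctured at the pins.*

A *drawn pattern of complexity $M$* is built as follows.

1. *Open* some elements: place a new gap in each and join it by *spokes* to some of the element's vertices. This divides the element into *sectors*. Use at most $M$ spokes. Edges of $R$ have length 1, and spokes have length $|E(R)|+1$.
2. Choose an isotopy class of drawings with at most $M$ pins and at most $M$ edges, having a representative whose edges follow paths. Tighten it.
3. Choose a tree with at most $M$ nodes, and a node $t_i$ for each face $i$ of the drawing.
4. Give each opened element its own color. Color every other element by the face that contains it.
5. Let $Z$ consist of the vertices on the walks of the drawing or on opened elements. The *label* of $x\in Z$ is the smallest subtree containing $t_i$ for every face $i$ that meets the thin neighborhood of $x$. Let $H^*$ be the intersection graph of the labels, which is chordal.

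Choices that do not give a pattern are discarded.

For fixed $M$, the classes in step 2 can be listed in polynomial time by the usual normal coordinates. Join the pins by a fixed tree of curves that follows a spanning tree of the map, and cut the sphere along it. The drawing becomes polynomially many noncrossing chords of a polygon with $O(M)$ sides. Chords that return to the same side can be removed by isotopy. The class is then determined by the number of chords between each pair of sides or corners. These are $O(M^2)$ polynomially bounded integers, from which a representative can be drawn.

### 2.3 The Recursion

The algorithm is shown in Figure 1. The constants $M$ and $\omega_0$ are fixed in Section 5.

```
Order(R, depth):
    best := the cheapest triangulation of G(R) with clique number at most ω0,
            or the complete graph if there is none.
    if depth > 0 then
        for each separating pattern and each drawn pattern of complexity M do
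            apply the pattern.
            triangulate each finished piece by H*.
            triangulate each other piece R' by Order(R', depth - 1).
            if the union is cheaper than best, replace best by it.
        enddo
    endif
    return best.
```

Figure 1: The *Order* Algorithm

The first line is the dynamic program of Arnborg, Corneil and Proskurowski [3] with costs added. For connected sets $C$ with $|N(C)|<\omega_0$, let

$$F(C)=(|N(C)|+1)^p-1+\min_{v\in C}\sum_{C'}F(C'),$$

where $C'$ runs over the components of $C-v$. For other sets let $F=\infty$. There are $n^{O(\omega_0)}$ sets to consider.

Each call does polynomial work and makes polynomially many further calls. With depth $O(\log^2n)$, the running time is $n^{O(\log^2n)}$. It remains to exhibit a good sequence of patterns of that depth.

## 3 Inserting Curves

For the analysis, each unfinished piece carries a minimal triangulation, its *benchmark*. The first benchmark is an optimal triangulation $H_0$. The algorithm does not know the benchmarks.

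A *move* on a piece with benchmark $H$ chooses a pattern and a triangulation $H'$ with $H'[Z]=H^*$. It applies the pattern and gives each unfinished piece a minimal triangulation contained in $H'$. Its *price* is $\operatorname{cost}(H')-\operatorname{cost}(H)$. The cost of the union of the triangulations of all pieces increases by at most the price.

Each move also *marks* a set of vertices that contains $Z$ and satisfies

$$U_k(H')\subseteq U_k(H)\cup\{\text{vertices marked by the move}\}\quad\text{for all }k. \tag{2}$$

The *size* of the move is the number of vertices it marks, counted once in each resulting unfinished piece. A vertex outside $Z$ goes to only one piece. Hence both the total number of marks and the sum of $|U_k|$ over the unfinished pieces increase by at most the size. The size is at most the number of marked vertices plus twice the number of edges between different colors.

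### 3.1 The Web

In Sections 3 and 4, $R$ is one piece, $G=G(R)$ has vertex set $V$, and $H$ is its benchmark.

We use the following observation twice. Let $T$ be connected in $G$, and let $\mathcal B$ be a nonempty connected set of elements that do not touch $T$. Then *some noose with vertices in $N(T)$ has $T$ strictly on one side and $\mathcal B$ on the other.* To see this, enlarge $\mathcal B$ to a component of the elements not touching $T$. The elements touching $T$ are connected, so the complement of this component is connected. Their common boundary is the required cycle.

**Lemma 3.1** *Let $Y$ be a maximal clique or a $k$-cluster of $H$. There is a map $W\subseteq R$ with vertex set $Y$ whose elements are cliques of $H$. In the cluster case, every element of $W$ with more than $k$ vertices is an element of $R$.*

Proof: If $Y=V$, take $W=R$. Otherwise let $T$ be a component of $H-Y$ and let $S=N_H(T)$. In a clique tree, $S$ lies in the intersection of a maximal clique $\Omega$ of $Y$ with one outside the subtree of $Y$. So $S$ is a proper subset of $\Omega$, and $|S|\le k$ in the cluster case. In both cases $Y-S$ lies in one component $T'$ of $H-S$, and $N_H(T')=S$.

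By (1), $T$ and $T'$ are connected in $G$ and have neighborhood $S$ there. Apply the observation to $T$ and the elements touching $T'$. Every vertex of $S$ touches both sides, so the noose has vertex set exactly $S$.

Keep the side containing $T'$. The restriction of $H$ is a minimal triangulation of this side, since a smaller one could be glued to the restriction on the other side. The set $Y$ is still a maximal clique or a cluster, and the result follows by induction. ■

We call $W$ the *web* of $Y$. Consider a walk that begins and ends at nodes of $W$. It is *taut* if every subwalk whose edges and inner nodes are interior to an element of $W$ is a shortest path within the closure of that element.

**Lemma 3.2** *Let $X$ be the set of vertices on a collection of taut walks.*

*(a) A disk that lies in an element of $W$ and is bounded by a noose $\gamma$ is cut by the walks into disks bounded by nooses no longer than $\gamma$.*

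*(b) If $T\subseteq V-Y$ is connected and $C$ is a component of $G[T-X]$, then $|N(C)|\le|N(T)|$.*

Proof: No walk ends inside the disk. So any edge of a walk inside it extends to a subwalk that crosses it. This subwalk is a shortest path, hence is simple and no longer than either part of $\gamma$ between its ends. It cuts the disk into two disks whose boundaries are no longer than $\gamma$. Repeating this proves (a).

For (b), $T$ lies inside one element of $W$. Apply the observation to $T$ and the elements of $R$ outside that element. This encloses $T$ in a disk as in (a), with the vertices of $\gamma$ in $N(T)$. The set $C$ lies inside one of the final disks. The boundary of that disk has no more vertices than $\gamma$. Every other neighbor of $C$ is strictly inside it, so is not in $X$, and is therefore a vertex of $N(T)$ off $\gamma$. ■

Take a perfect elimination ordering of $H$ that ends with $Y$. By minimality, it has the same columns in $G$ as in $H$. Form a new ordering by keeping the order on $V-(Y\cup X)$ and placing $Y\cup X$ last, in any order. By Lemma 3.2(b), the new columns satisfy

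$$B'_v\subseteq B_v\cup X,\qquad |B'_v|\le|B_v|\qquad (v\notin Y\cup X). \tag{3}$$

Both of our moves use such an ordering and mark $Y\cup X$. Thus (2) holds.

### 3.2 A Balanced Move

**Lemma 3.3** *Let $H$ have clique number at most $\omega$, and let $U$ be a set of more than $8\omega$ vertices. There is a move with a separating pattern that marks at most $4\omega$ vertices, has size $O(\omega)$, and has price $O(\omega^{p+1})$. Each resulting piece has clique number at most $4\omega$ and contains at most $7|U|/8$ vertices of $U-Z$.*

Proof: Assign each vertex of $U$ to an element on which it lies. This gives a probability measure $\mu$ on the elements, with $\mu(e)<1/8$ for each $e$. We claim that some $z$ from Section 2.2 has measure at least $1/8$ on both sides, with its defining vertices, and its element if any, in one clique of $H$.

Suppose not. Then each such $z$ has a side $\lambda(z)$ of measure less than $1/8$. If at most eight of these edge sets sum to zero, so do their small sides, because that sum has empty boundary and measure less than 1.

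For a triangle of $H$, put $\Lambda(uvw)=\lambda(P_{uv}+P_{vw}+P_{wu})$. The clique complex of a connected chordal graph is contractible, as one sees by deleting simplicial vertices. So triangles generate its cycle space, and the relations among them are generated by 4-cliques. Hence $\Lambda$ extends linearly to the cycle space of $H$.

For an edge $uv$ of $H$ and a gap $g$ adjacent to both ends, put $\delta(ugv)=\lambda(P_{uv}+ugv)$. For any cycle $a$ of $H$ among the neighbors of $g$,

$$\Lambda(a)=\sum_{uv\in a}\delta(ugv). \tag{4}$$

For triangles this is a relation with four terms, and triangles generate the cycles of this induced chordal subgraph.

For an element $e$ with boundary $v_1g_1v_2\cdots v_rg_rv_1$, put

$$\Theta(e)=\Lambda(v_1v_2\cdots v_r)+\sum_{i=1}^r\delta(v_ig_iv_{i+1}).$$

This set has the same boundary as $e$, so it is $\{e\}$ or its complement. Sum over all $e$ and regroup the terms by gaps. Applying (4) to the cycle of consecutive neighbors of each gap gives $\sum_e\Theta(e)=\emptyset$. Since $\sum_e\{e\}\ne\emptyset$, some $\Theta(e)$ is the complement of $\{e\}$.

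For this element consider

$$\Theta_j=\sum_{1\le i<j}\delta(v_ig_iv_{i+1})+\sum_{2\le i<j}\Lambda(v_1v_iv_{i+1}).$$

Its boundary is $P_{v_1v_j}$ plus a path along $e$. We have $\mu(\Theta_1)=0$ and $\mu(\Theta_r)>3/4$, and consecutive measures differ by less than $1/4$. So some $\mu(\Theta_j)$ lies in $[1/4,1/2]$. This contradiction proves the claim.

Let $Y$ be a maximal clique containing the defining vertices and the element of $z$, and let $X$ be the vertices on its shortest paths. These paths are taut for the web of $Y$. Each has at most $\omega$ vertices, because the web is connected. Use the ordering of (3) and complete $Y\cup X$ to a clique, which has at most $4\omega$ vertices. The bounds on size, price and clique number follow. A vertex of $U-Z$ goes to the side containing its assigned element, which gives the last assertion. ■

## 4 Replacing a Cluster

A balanced move adds new separator vertices and keeps the old ones, so we can afford it only occasionally. We now give a move in which the new vertices take the place of the old ones. The old ones are eliminated earlier, with small counts.

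Fix $K\ge1$ and put $\eta=1/(4K^2)$. Let $Y$ be a $k$-cluster with $N\le Kk$ vertices, where $k$ is sufficiently large in terms of $K$. Let $W$ be its web. Open every element of $W$ with more than $k$ vertices into at least three sectors, each with between $k/4$ and $k$ vertices. Call the resulting map $W^+$. Constants in $O(\cdot)$ are absolute, and those in $O_K(\cdot)$ depend on $K$.

### 4.1 Simplifying the Web

**Lemma 4.1** *There are $O_K(1)$ elements of $W^+$, called big, a partition of all its elements into connected classes with one big element each, and a set $J$ of at most $3\eta N$ vertices, with these properties.*

*(a) All sectors are big. The other elements that are not big and have at least three vertices satisfy $\sum|e|^2\le k^2$.*

*(b) Each vertex outside $J$ that lies on exactly two classes $i$ and $j$ has a path in $H[Y]$ from a vertex of big element $i$ to a vertex of big element $j$. These paths are pairwise disjoint.*

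Proof: Take constants $\sigma_0=1/(6K^2)>\sigma_1>\cdots$, decreasing as quickly as is required below. By (P1), for some $q\le 6/\eta$ the elements with $\sigma_{q+1}N<|e|\le\sigma_qN$ have total size at most $\eta N$. Put their vertices in $J$. Call larger elements big and smaller ones small. If none is big, declare any one element big.

There are at most $b=6/\sigma_q$ big elements. Part (a) holds because $\sigma_0N\le k/6$ and $6N\cdot\sigma_0N\le k^2$.

Let $G_0$ be the graph on $Y$ obtained by completing the small elements. Call a component of $G_0-J$ *bad* if it meets at least three big elements. The incidence graph of components and big elements is planar and bipartite, so there are at most $2b$ bad components.

Add to $J$ a balanced separator of each bad component. By (P2), each separator has $O(\sqrt{\sigma_{q+1}}\,N)$ vertices. Do this $\ell$ times, where $2b(2/3)^\ell\le\eta$. The remaining bad components then have at most $\eta N$ vertices in all, and we add them to $J$. Choose $\sigma_{q+1}$ small enough that the at most $2b\ell$ separators have total size at most $\eta N$. Then $|J|\le3\eta N$.

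In each component that meets two big elements, apply Menger's theorem. It gives disjoint paths between the two elements and a cut with exactly one vertex on each path. Let $Q$ be the union of $J$ and these cuts.

Group the elements by the transitive closure of sharing a vertex outside $Q$. Each group is connected. It contains at most one big element, since otherwise some path would avoid its cut. Start one class at each big element's group, and repeatedly add an unassigned group to an adjacent class.

A vertex on two classes lies in $Q$. If it is not in $J$, it is the only vertex of $Q$ on one of the Menger paths. Following that path in both directions shows that the vertex lies on the classes of both end elements. This proves (b). ■

Let $\Gamma$ be the subgraph of edges between different classes. Its faces are the classes, and it has no node of degree one. By Euler's formula it has $O_K(1)$ components and $O_K(1)$ edges at nodes of degree three or more.

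We make $\Gamma$ into a drawing $D$. Place pins at the nodes of degree three or more and at both ends of each spoke. Add pins so that every component has a pin and no edge is a loop. Finally, place pins at a maximal set of vertices whose pairwise distances in $W$ exceed $k$. There are $O(K)$ of these, and every vertex of $Y$ is within distance $k$ of one. Thus $D$ has $O_K(1)$ pins and edges. We call the edges that are not spokes *arcs*.

Let $D'$ be the tightened drawing that the algorithm computes for the class of $D$. Because spokes are so long, each spoke stays in place and no arc uses one. Each sector therefore stays in its own face. The arcs are taut, since an unopened element of $W$ contains no puncture and a shortcut inside it preserves homotopy. Let $X$ be the set of vertices on the walks of $D'$.

An arc of $D$ of length $\ell$ has at least $\ell/2-1$ inner vertices, and its image has at most $\ell/2+1$ vertices. Consider the pairs consisting of an arc of $D'$ and a vertex on it. By Lemma 4.1(b), all but $|J|+O_K(1)$ of these pairs can be assigned distinct paths, with an arc between faces $i$ and $j$ receiving paths between big elements $i$ and $j$.

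Call a vertex of $X$ *exceptional* if it is a pin or belongs to an unassigned pair. There are at most $4\eta N\le k$ of them. At most $k$ of the paths start on any one big element. It follows that

$$\text{each face of }D\text{ or }D'\text{ has at most }2k\text{ vertices on its boundary.} \tag{5}$$

### 4.2 The New Top of the Ordering

Take a clique tree of $H[Y]$. For a big element $i$ that is not a sector, let $t_i$ be a node whose clique contains it. For each opened element $e$, attach a new leaf to a node whose clique contains $e$, and use that leaf as $t_i$ for all sectors of $e$.

Keep only the subtree spanned by the $t_i$, and suppress its other nodes of degree two. This does not change which labels intersect. We obtain a drawn pattern of complexity $O_K(1)$, with $X\subseteq Z\subseteq X\cup Y$.

**Lemma 4.2** *With the sum taken over the opened elements,*

$$\operatorname{cost}(H^*)\le \operatorname{cost}(H[Y])+O\Big(k^pN+\sum_e|e|^{p+1}\Big).$$

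Proof: We count cliques with at most $p+1$ vertices. Since $|Z|=O(N)$, the number containing an exceptional vertex is $O(\eta N^{p+1})=O(k^pN)$.

A vertex of $Z-X$ lies in the face of one sector, so its label is the leaf of an opened element $e$. This element has $O(|e|/k)$ sectors. By (5), only $O(|e|)$ labels contain its leaf. Cliques that meet $Z-X$ therefore number $O(\sum|e|^{p+1})$.

Consider any other clique. Its labels have a common node $t$. The label of each member is the union of the tree paths from $t_i$ to $t_j$, over the arcs through that member, where $i$ and $j$ are the faces beside the arc. Choose an arc whose tree path contains $t$. The assigned path in $H[Y]$ then contains a vertex of the clique at $t$, or at the neighbor of $t$ if $t$ is a new leaf.

Choosing one such vertex for each member gives a clique of $H[Y]$ of the same size. It determines the original clique, because the assigned paths are distinct and disjoint. ■

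### 4.3 Eliminating the Old Vertices

**Lemma 4.3** *There is an absolute constant $C_0\ge3$ such that, after $V-(Y\cup X)$ has been eliminated, the vertices of $Y-Z$ can be eliminated with counts at most $C_0k$.*

Proof: The arcs of $D'$ cut the unopened elements of $W$ into *cells*. By Lemma 3.2(a), each cell has at most $k$ vertices on its boundary. After the first eliminations, a vertex of $Y-Z$ is adjacent only to vertices with which it shares a cell. All its cells lie in one face of $D'$, so we can treat each face $i$ separately.

Let $A_i$ consist of the vertices on big element $i$ and on the boundaries of face $i$ in $D$ and in $D'$. By (5), $|A_i|\le5k$. Every vertex of $Z$ on a cell of the new face $i$ belongs to $A_i$.

Consider the vertices of $Y-Z-A_i$ in the new face $i$. Call one *native* if it was inside the old face $i$, and *foreign* otherwise. No cell contains both kinds. It suffices to order each kind with counts $O(k)$ in its own induced graph. Restoring $A_i$ adds at most $5k$ to these counts, and the remaining vertices of $Y-Z$ in this face can then be eliminated last.

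Native vertices lie only on elements of $W$ that are not big. So (P2) and Lemma 4.1(a) give the required ordering.

From a foreign vertex, follow a path of length at most $k$ in $W$ to a pin. This path meets the old or the new boundary of face $i$. Otherwise the pin would be inside the new face and outside the old one, which an isotopy fixing the pins does not allow.

Now overlay $W^+$ with the walks of $D'$, and delete everything inside the old face $i$. Put a root in that face, adjacent to its boundary. Every edge of $D'$ bordering the new face starts and ends on the old boundary. Hence the root, the old boundary and what remains of the new boundary form a connected set, which we contract into the root.

In each cell that has foreign vertices, add a node adjacent to them. The graph is still planar. Keep these nodes and the other nodes within distance $k$ of the root, where distance is measured without using the cell nodes. There is then a spanning tree of depth at most $k+1$ in which the cell nodes are leaves.

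Apply (P3). In each bag, replace each of the at most three cell nodes by its foreign vertices. This gives a tree decomposition of width $O(k)$ in which the foreign vertices of each cell share a bag, and hence the required ordering. ■

Order $V-(Y\cup X)$ as in (3), then $Y-Z$ as in Lemma 4.3, and then $Z$ by a perfect elimination ordering of $H^*$. Let $H'$ be the filled graph of $G\cup H^*$. A connected set outside $Z$ touches only one color, so $H'[Z]=H^*$.

This defines the *cluster move*. The arcs and the boundaries of the opened elements have total length $O(N)$. By (3) and Lemmas 4.2 and 4.3,

$$\text{size}=O(N),\qquad \text{price}=O\Big(k^pN+\sum_{e\text{ opened}}|e|^{p+1}\Big). \tag{6}$$

The opened elements occur in no unfinished piece. By (5), an unfinished piece has at most $3k$ vertices of $Z$, so its new elements have at most $3k$ vertices.

### 4.4 Removing All Large Cliques

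**Lemma 4.4** *Suppose that $H$ has clique number at most $\omega$, that $|U_k(H)|\le Kk$, and that $k$ is sufficiently large in terms of $K$. Let $h$ be the number of vertices on elements with more than $k$ vertices. Then at most $K$ cluster moves leave only unfinished pieces with clique number at most $C_0k$. Their total size is $O(|U_k(H)|)$ and their total price is $O(k^p|U_k(H)|+\omega^ph)$.*

Proof: Call a family *large* if one of its counts exceeds $C_0k$. Let $\Phi$ be the total size of the large families in all unfinished pieces. Initially $\Phi\le|U_k(H)|$.

Passing to a chordal subgraph does not increase $\Phi$. Indeed, each large cluster of the subgraph lies in a large cluster of the original graph, and none of the last $k$ vertices of that original cluster can belong to its family.

While there is a large family, apply the cluster move to its cluster $Y$, which has $N\le(K+1)k$ vertices. We claim that $\Phi$ falls by at least $N-k$.

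Let $v\notin Y\cup X$ have new count greater than $k$. By (3), it belonged to an old family, with last vertex $r\notin Y$ and $c(r)=k+1$. If the new parent of $v$ is in $T_r-X$, it is an old ancestor of $v$ and belongs to the same old family. Otherwise the new set $T'_v$ is a component of $T_r-X$. Lemma 3.2(b) then bounds the new count of $v$ by $k+1$, so $v$ is not linked to its parent.

In the unfinished pieces, vertices of $Y\cup X$ have counts at most $C_0k$. Thus every new large family lies within an old large family other than that of $Y$. This proves the claim.

Since $N-k\ge N/2\ge k$, there are at most $K$ moves and their values of $N$ sum to at most $2|U_k(H)|$. Now add up (6). Each original element is opened at most once, so by (P1) these contribute $O(\omega^ph)$. New elements have at most $3k$ vertices and contribute $O(k^pN)$ to each move. ■

## 5 A Proof of the Approximation Bound

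Lemma 4.4 requires $|U_k|/k$ to be bounded. We arrange this with balanced moves, while keeping the cliques they create from growing repeatedly.

**Lemma 5.1** *There are absolute constants $C_1$, $K_1$ and $\beta$ with the following property. Call a piece $\omega$-regular if its clique number is at most $C_1\omega$ and $|U_\omega|\le K_1\omega$. Let $\omega$ be sufficiently large, and let an $\omega$-regular piece have $m=|U_k|\ge \beta\omega$. Then at most $\beta$ moves, of total size at most $\beta\omega$ and total price at most $\beta\omega^{p+1}$, leave $\omega$-regular pieces, each with $|U_k|\le 7m/8+\beta\omega$.*

Proof: Apply Lemma 4.4 with $\omega$ in place of $k$. The clique numbers are now at most $C_0\omega$. The values $|U_\omega|$ sum to at most $CK_1\omega$, where $C$ does not depend on $K_1$. Choose $t$ with $C(7/8)^t\le1/2$, and put $C_1=4^{t+1}C_0$.

In each of $t$ passes, apply Lemma 3.3 with $U=U_\omega$ to every piece that has $|U_\omega|>8C_1\omega$. This takes a bounded number of moves. For large $\beta$, at most one piece now has $|U_k|>7m/8$. Apply Lemma 3.3 to that piece with $U=U_k$.

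All clique numbers are at most $C_1\omega$. Each piece has $|U_\omega|\le K_1\omega/2+(t+9)C_1\omega$, so we may take $K_1=2(t+9)C_1$. The remaining bounds hold once $\beta$ is large enough. ■

**Lemma 5.2** *Let $k\le\omega\le\rho k$, with $k$ sufficiently large in terms of $\rho$ and $d$. Suppose all unfinished pieces have clique number at most $\omega$. Let $m$ be the sum of their values $|U_k|$, and let $a$ be their total number of marks. Then moves of total size $O(m)$ and total price $O(k^pm+\omega^pa)$ reduce all clique numbers to at most $C_0k$. The moves have depth $O_\rho(\log n)$ and use patterns of complexity $O_\rho(1)$. The constants in the size and price are absolute.*

Proof: Put $K_2=\max(64\beta,\rho^2)$, and call a piece *live* if $|U_k|>K_2\omega$. Every piece is initially $\omega$-regular. Apply Lemma 5.1 to live pieces until none remains. Each application reduces $|U_k|$ to at most $15/16$ of its value, so the depth is $O(\log n)$.

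Suppose there are $r$ applications. They form a forest, so at least $r/2$ of them produce at most one live piece. Each of those lowers the sum of $|U_k|$ over live pieces by at least $K_2\omega/16$. Any other raises it by at most $\beta\omega$. Hence

$$0\le m+r\beta\omega-rK_2\omega/32,$$

and $r\le64m/(K_2\omega)$. These moves have total size $O(m/K_2)$ and total price $O(\omega^pm/K_2)=O(k^pm)$.

Now apply Lemma 4.4 to each piece, with $K=K_2\rho$. An element with more than $k\ge d$ vertices was created by a split, so its vertices are marked. The values of $h$ therefore sum to at most $a+O(m/K_2)$. The stated bounds follow. ■

**Proof of Theorem 1.1:** Let $I$ be a large integer, and put $\rho=C_02^I$. Let $k_*\ge32d$ be a power of two large enough for Lemma 5.2. For a shift $s\in\{0,\dots,I-1\}$, define

$$k_j=2^{s+jI}k_*,\qquad u_j=|U_{k_j}(H_0)|\qquad (j\ge0).$$

Start with the least $j$ for which $k_{j+1}\ge n$. Apply Lemma 5.2 with $k=k_j$ and $\omega=C_0k_{j+1}$, and continue with decreasing $j$ down to $0$.

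The total depth is $O(\log^2n)$, and the patterns have complexity at most a constant $M$. The final benchmarks have clique number at most $\omega_0=C_02^Ik_*$. With these parameters, *Order* tries this sequence of patterns and does at least as well as each final benchmark. So its output costs at most $\operatorname{cost}(H_0)$ plus the total price.

Let $a_j$ be the number of marks after stage $j$. There are none at the start. By (2), the value of $m$ at stage $j$ is at most $u_j+a_{j+1}$. Hence $a_j\le C(u_j+a_{j+1})$ for an absolute constant $C$. If $2^I\ge2C$, then

$$\sum_jk_j^pa_j\le2C\sum_jk_j^pu_j ,$$

and the total price is $O(\sum_jk_j^pu_j)$.

A clique with more than $k$ vertices lies in a $(k/2)$-cluster whose family contains more than half of that cluster. Thus $|U_k(H_0)|$ is at most twice the number of counts of $H_0$ that exceed $k/2$. As $s$ varies, each power of two from $k_*$ onward occurs once among the $k_j$. For some shift, the total price is therefore

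$$O\Big(\frac1I\sum_{v:\,c(v)>16d}c(v)^p\Big), \tag{7}$$

where the counts are those of $H_0$. For $p=2$ this is $O(\operatorname{cost}(H_0)/I)$, which proves the claim about work for a suitable $I=O(1/\varepsilon)$.

For $p=1$, let $U=U_{16d}(H_0)$. The graph $H_0[U]$ has minimum degree at least $16d$, so it has at least $8d|U|$ edges. By planarity and (P1), $G[U]$ has at most $3|U|+3d|U|\le4d|U|$ edges. Hence at least half the edges of $H_0[U]$ are fill, and it has at most $2\phi$ edges, where $\phi$ is the minimum fill.

Every column in (7) lies in $U$, so the sum there is at most $3\phi$. The total price is $O(\phi/I)$, which is at most $\varepsilon\phi$ for a suitable $I=O(1/\varepsilon)$. A perfect elimination ordering of the output completes the proof. ■

## 6 Conclusion

For planar graphs and two-dimensional meshes with elements of bounded size, both the fill and the work of Cholesky factorization have quasi-polynomial approximation schemes. For the algorithm of [8] on such a Hessian, the static storage can be brought within any fixed factor greater than one of the best that an ordering allows. In particular, neither ordering problem is APX-hard on these graphs unless NP has quasi-polynomial algorithms.

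The result is theoretical. The constant in the exponent grows very quickly with $1/\varepsilon$, and we report no experiments. We have not obtained polynomial time, because each pattern is defined inside a piece that depends on the earlier guesses. Describing the relevant pieces independently of that history would allow dynamic programming to replace the recursion. We also do not know whether the exact planar problems are NP-hard.
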